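# How Deep Does the Gaussian Reduction of the Scattering Transform Hold? A Depth Cutoff for a Class of Non-Gaussian Long-Memory Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=A(G)$, where $G$ is a compactly supported moving average of fractional Gaussian noise with memory parameter $\beta\in(0,1)$. We assume that $A$ is $C^1$, has an exponentially bounded derivative, and has nonzero Hermite coefficients of orders one and two. We compare the scattering transform of $X$ with that of its linear Gaussian part as the depth and the scales grow together. The wavelet is real, $C^2$ and compactly supported. The ratio $j_2/j_1$ of the first two scale parameters stays in a compact subset of $(1,1/(1-\beta))$. Each later layer adds $r$ octaves, where $r\to\infty$ and $r=o(j_1)$.

We prove that there is a sharp critical depth
$$n_*=\frac{\min\{(1-\beta)j_1,\ j_1-(1-\beta)j_2\}}{\log_2 m},$$
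where $m\in(2,\pi/(\pi-2))$ is an explicit constant of the wavelet. Below this depth, the relative error between the two transforms tends to zero. Above it, the normalized transforms are asymptotically independent, although they have the same limit law. If also $r/\log j_1\to\infty$, the transition takes a bounded number of layers, and its profile is the Laplace transform of a Galton–Watson martingale limit.

*Keywords:* long-range dependence; non-Gaussian processes; scattering transform; reduction principle; cutoff; branching process.

*MSC:* Primary 60G10, 60F05; Secondary 42C40, 60J80.

## 1. Introduction

The scattering transform (ST) of Mallat [1] is a convolutional network whose filters are wavelets. It is used to extract features from audio and physiological recordings and to measure intermittency [2]. At depth $n$ it maps a signal $X$ to
$$U_nX=U[j_1,\dots,j_n]X=\big|\cdots\big||X\star\psi_{j_1}|\star\psi_{j_2}\big|\cdots\star\psi_{j_n}\big|,\qquad \psi_j=2^{-j}\psi(2^{-j}\cdot).$$

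Limit theorems for two layers are known for fractional Brownian motion [2] and for stationary Gaussian processes [3]. For Gaussian inputs, any fixed depth can be treated if the modulus is replaced by its square [4].

Liu, Sheu and Wu [5] considered non-Gaussian inputs $X=A(G)$, where the spectral density of $G$ behaves like $|\lambda|^{\beta-1}$ at the origin. They found the coupling rule
$$1<\liminf_{j_1\to\infty}\frac{j_2}{j_1}\le\limsup_{j_1\to\infty}\frac{j_2}{j_1}<\frac1{1-\beta}.\tag{1}$$
Under (1), they showed that $X$ can be replaced in $U_2X$ by its linear part $C_{A,1}G$ with vanishing relative error. We call this replacement the *Gaussian reduction*. Their proof is conditional on an inequality, Assumption 5 of [5], which they support numerically. Related reductions for wavelet scalograms are studied in [6].

All these theorems keep the depth fixed. This paper determines how many further layers the Gaussian reduction survives, for the class of $A$, $G$ and $\psi$ in Assumptions 1–3 below. We keep (1) and put $j_n=j_2+(n-2)r$, with $r\to\infty$ and $r=o(j_1)$. Theorem 2 shows that the reduction holds when
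$$n\log_2m<\min\{(1-\beta)j_1,\ j_1-(1-\beta)j_2\},\tag{2}$$
with the ratio of the two sides bounded away from one. When the inequality is reversed in the same sense, the normalized outputs for $X$ and for $C_{A,1}G$ are asymptotically independent, even though both are computed from the same Gaussian path. The upper bound in (1) is thus the point at which the admissible depth falls to zero.

The reason is that each layer multiplies a small relative squared error by about $m>2$. This is consistent with the nonexpansiveness of the ST [1], because the signal decays faster than the error.

The proof has two parts. First, Proposition 1 finds the exact size of the error after two layers, without Assumption 5 of [5]. Second, Proposition 2 passes from one layer to the next with constants that do not depend on the depth.

Long memory is the obstacle in the second part. General estimates would allow it to amplify an error by $2^{r(1-\beta)/2}$ in every layer. We exclude this by conditioning on the large scales of $G$ and using two properties of the modulus. Evenness improves the conditional normal approximation from order $2^{-r/2}$ to nearly $2^{-r}$. Convexity then turns this absolute estimate into a relative one, valid for arbitrarily small errors.

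Several of the underlying ideas appear in other settings. Iterated correlation maps and their instability belong to the mean-field theory of wide random networks [7, 8]. Their interpretation through branching processes appears in [9], and [10] gives a related composition rule for a hierarchical model of fixed depth. Sensitivity produced by repeated averaging and nonlinearity underlies the construction in [11] and is studied for Boolean networks in [12]. Here the filters are deterministic, there is one channel, and the input has long memory.

Section 2 gives the assumptions and four lemmas. Section 3 states the two propositions and derives the theorems. Section 4 proves the propositions, and the appendices prove the lemmas. Table 1 lists the main symbols.

| Symbol | Description |
|---|---|
| $G^s$, $\mathbb E_s$ | Part of $G$ at lengths above $s$, and conditional expectation given these lengths |
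| $b=2^r$ | Ratio of consecutive scales after the second layer |
| $Y_n$, $\tilde Y_n$ | Standardized layer $n$, before the modulus, for $C_{A,1}G$ and for $X$ |
| $\gamma_n$, $\tau_n$ | Their correlation and their $L^2$ distance |
| $\Phi$, $m$ | Correlation map of one layer, and $\Phi'(1)$ |
| $V$, $V'$ | Independent wavelet transforms of white noise |

*Table 1: Main symbols.*

## 2. Preliminaries

Positive constants $C$ and $c$ may change from line to line. They may depend on $A$, $G$, $\psi$, the limits in (1), moment orders and the number of time points. They never depend on the scales or the depth. For a stationary process we write $\|F\|_q=(\mathbb E|F(0)|^q)^{1/q}$.

### 2.1. The input process and its decomposition into scales

Let $G$ be a centered stationary Gaussian process of variance one. Let $X=A(G)$, where $A$ has the Hermite expansion $\sum_{\nu\ge0}C_{A,\nu}H_\nu/\sqrt{\nu!}$.

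**Assumption 1.** $A\in C^1(\mathbb R)$, $|A'(z)|\le Ce^{C|z|}$, and $C_{A,1}C_{A,2}\ne0$.

The increasing maps that produce lognormal or Gumbel marginals qualify. For them $A'>0$ and $A'(z)>A'(-z)$ when $z>0$, so both coefficients are positive. Odd functions are excluded.

**Assumption 2.** $G$ has spectral density $f_G(\lambda)=|\hat k(\lambda)|^2|\lambda|^{\beta-1}$, where $0<\beta<1$, the function $k\in L^2(\mathbb R)$ is real and compactly supported, and $\hat k(0)\neq0$.

A multiple of $1_{[0,1]}$ gives the increments of fractional Brownian motion with Hurst exponent $1-\beta/2$.

We use a finite-range decomposition in the spirit of [13]. Put
$$\Theta(x)=c_\beta\int_x^\infty\operatorname{sinc}^4(v/4)\,v^{-\beta}\,dv,$$
where $\operatorname{sinc}v=(\sin v)/v$ and $c_\beta$ makes $\Theta(0)=1$. Then $\Theta(x)\asymp(1+x)^{-3-\beta}$.

Realize $G=G^0$ within a jointly stationary Gaussian family $(G^s)_{s\ge0}$ with two properties. The process $G^s$ has spectral density $f_G(\lambda)\Theta(s|\lambda|)$. For $u\le s$, the difference $G^u-G^s$ is independent of $\mathcal G_s=\sigma(G^{s'}:s'\ge s)$. Write $\mathbb E_s$, $\mathbb P_s$ and $\operatorname{Cov}_s$ for conditioning on $\mathcal G_s$.

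The spectral density of $G^u-G^s$ is
$$c_\beta|\hat k(\lambda)|^2\int_u^s\operatorname{sinc}^4(v\lambda/4)\,v^{-\beta}\,dv.$$
It is bounded by $Cs^{1-\beta}$, and the corresponding covariance vanishes beyond distance $s+\operatorname{diam}(\operatorname{supp}k)$. Also,
$$\|G^s\|_2\le Cs^{-\beta/2},\qquad \|(G^s)'\|_2\le Cs^{-1-\beta/2}.\tag{3}$$

### 2.2. Scattering transform

**Assumption 3.** $\psi$ is real, $C^2$ and compactly supported, with $\int\psi=0$ and $\int\psi^2=1$.

**Assumption 4.** The integer $j_2=j_2(j_1)$ satisfies (1). For $n\ge2$, $j_n=j_2+(n-2)r$, where $r=r(j_1)$ is a positive integer with $r=o(j_1)$.

Let $\sigma_n=\|U_n(C_{A,1}G)\|_2$ and $\tilde\sigma_n=\|U_nX\|_2$. With $U_0$ the identity, define
$$Y_n(x)=\frac{U_{n-1}(C_{A,1}G)\star\psi_{j_n}(2^{j_n}x)}{\sigma_n},\qquad \tilde Y_n(x)=\frac{U_{n-1}X\star\psi_{j_n}(2^{j_n}x)}{\tilde\sigma_n}.$$
The proofs show that the denominators are positive in our regime. Put $\gamma_n=\mathbb E[Y_n(0)\tilde Y_n(0)]$ and $\tau_n=\|\tilde Y_n-Y_n\|_2$, so that $\tau_n^2=2(1-\gamma_n)$.

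Two correlation functions occur:
$$\rho(z)=\int\psi(y)\psi(y+z)\,dy,\qquad \rho_\beta(z)=\frac{|\hat k(0)|^2}{\sigma^2}\int e^{i\lambda z}|\hat\psi(\lambda)|^2|\lambda|^{\beta-1}d\lambda,$$
where $\sigma>0$ makes $\rho_\beta(0)=1$. Integration by parts gives $|\rho_\beta(z)|\le C/|z|$. Since $|\hat k|^2$ is Lipschitz, the bound on the density of $G-G^s$ gives, uniformly in $z$ and $0\le s\le2^j$,
$$2^{j\beta}\operatorname{Cov}\big(G^s\star\psi_j(0),\,G^s\star\psi_j(2^jz)\big)=\sigma^2\rho_\beta(z)+O\big(((1+s)2^{-j})^{1-\beta}\big).\tag{4}$$

Let $V,V'$ be independent centered Gaussian processes with covariance $\rho$, and put $V_\gamma=\gamma V+\sqrt{1-\gamma^2}\,V'$.

The moduli of two standard normal variables with correlation $y$ have covariance
$$\Upsilon(y)=\tfrac2\pi\big(\sqrt{1-y^2}+y\arcsin y-1\big).$$
Their signs have covariance $\Upsilon'(y)=\frac2\pi\arcsin y$. Define
$$\kappa^2=\int\Upsilon(\rho),\qquad \kappa_\beta^2=\int\Upsilon(\rho_\beta),\qquad \Phi(\gamma)=\frac1{\kappa^2}\int\Upsilon(\gamma\rho),\qquad m=\Phi'(1)=\frac1{\kappa^2}\int\rho\,\Upsilon'(\rho).$$

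The Taylor series of $\Upsilon$ contains only the even powers $\nu\ge2$, with positive coefficients of order $\nu^{-5/2}$. Hence $\Phi$ is a probability generating function, it is convex on $[-1,1]$, and $0\le\Phi(\gamma)\le\gamma^2$. The ratio $y\Upsilon'(y)/\Upsilon(y)$ increases from $2$ to $\pi/(\pi-2)$ on $(0,1]$, so $2<m<\pi/(\pi-2)$.

Let $(\mathcal Z_n)$ be the Galton–Watson process with one ancestor and generating function $\Phi$. Its offspring law has a finite $\nu\log\nu$ moment and no mass at zero. By the Kesten–Stigum theorem [14], $\mathcal Z_n/m^n$ converges almost surely to a strictly positive variable $W$.

### 2.3. Wavelet coefficients of local fields

A process $F$ is a *local field of $G^u$ at length $\ell\ge1$* if $F(x)$ is a fixed measurable function of $\{G^u(\ell(x+y)):|y|\le C\}$. We call this $C$ the radius. For $s\ge u$, the field $\mathbb E_sF$ is local for $G^s$. Given $\mathcal G_s$, the field $F$ has dependence range $O(1+s/\ell)$.

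A *weight* is a function bounded by a constant and supported in an interval of bounded length. For a weight $\phi$ and $b\ge1$, put
$$T_b(F;\phi)=b^{-1/2}\int(F(y)-\mathbb EF)\,\phi(y/b)\,dy,\qquad T_bF(x)=T_b(F;\psi(x-\cdot)).$$
If $b=2^{j_{n+1}-j_n}$, then $Y_{n+1}=T_b|Y_n|/\|T_b|Y_n|\|_2$ and $\sigma_{n+1}=b^{-1/2}\sigma_n\|T_b|Y_n|\|_2$. The same holds with tildes.

**Lemma 1.** Let $F$ be a local field of $G^u$ at length $\ell$, and let $q\ge2$. For $s\ge\max(u,\ell)$,
$$\|T_b(F-\mathbb E_sF;\phi)\|_q\le C\min(b,s/\ell)^{1/2}\|F-\mathbb EF\|_q,\tag{5}$$
$$\|T_b(\mathbb E_sF;\phi)\|_q\le C\sum_{s'=s,2s,4s,\dots}\min(b,s'/\ell)^{1/2}\|\mathbb E_{s'}F-\mathbb EF\|_q.\tag{6}$$
If $u\le\ell$, then
$$\|T_b(F;\phi)\|_q\le C\big(b^{(1-\beta)/2}\|F-\mathbb EF\|_{\min(q,4)}+b^{1/q-1/2}\|F-\mathbb EF\|_q\big).\tag{7}$$
If $u\le w\le\ell$ and $q\ge4$, then
$$\|T_b(F-\mathbb E_wF;\phi)\|_q\le C\big(\|F\|_2+b^{-\beta/4}\|F\|_q\big).\tag{8}$$

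The next lemma is a conditional central limit theorem.

**Lemma 2.** Let $F_1,\dots,F_d$ be local fields of $G$ at length $\ell$ with $\|F_i\|_4\le M$. Let $\phi_1,\dots,\phi_d$ be weights with bounded Lipschitz constants. Suppose $1\le h\le b$ and $u\le h\ell$. Put
$$Z_i=T_b(F_i-\mathbb E_uF_i;\phi_i),\qquad S_{ii'}=\int\mathbb E\operatorname{Cov}_u(F_i(0),F_{i'}(z))\,dz.$$
Then $\operatorname{Cov}(Z_i,Z_{i'})=S_{ii'}\int\phi_i\phi_{i'}+O(M^2h^2/b)$. On an extension of the probability space there is a centered Gaussian vector $N$, independent of $\mathcal G_u$ and with covariance $S_{ii'}\int\phi_i\phi_{i'}$, such that
$$\mathbb E|Z-N|\le CMh\,b^{-\beta/6}.$$

Changing the covariance of $N$ by $O(e)$ costs $O(\sqrt e)$ in this coupling, because the matrix square root is $\frac12$-Hölder.

For $0<\tau\le2$, write $J_\tau(y,d)=(|y+\tau d|-|y|)/\tau$.

**Lemma 3.** Let $(N,N')$ be a centered Gaussian pair with bounded variances and $\operatorname{Var}(N+v\tau N')\ge\frac14$ for $0\le v\le1$. If $\|Y-N\|_{2q}+\|D-N'\|_{2q}\le e\le1$, then
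$$\|J_\tau(Y,D)-J_\tau(N,N')\|_q\le Ce^{1/(4q)},\qquad \|J_\tau(N,N')-\operatorname{sign}(N)N'\|_q\le C\tau^{1/(4q)}.$$

For the last lemma, choose $d_0\ge1$ such that $k$ and $\psi$ are supported in $[-d_0,d_0]$. Set $z_0=7d_0$ and $p=\lceil3200/\beta\rceil$. Every layer is a local field of radius $2d_0$ at its own length. If that length is at least $w$, its dependence range given $\mathcal G_w$ is at most $z_0$.

For a given $w$, put
$$\operatorname{osc}\xi=\|\mathbb E_w\xi-\mathbb E\xi\|_8.$$
The symbol $\Pi(Y)$ stands for any one of $|Y(0)|$ and $|Y(0)Y(z)|$ with $|z|\le z_0$.

**Lemma 4.** Let $F$ be a centered local field of $G$ of radius $2d_0$ at length $\ell\ge w$. Suppose that, for $|z|\le z_0$,
$$\|F\|_p\le M,\qquad \operatorname{osc}F(0)+\operatorname{osc}(F(0)F(z))\le Mb^{-1+\beta/4},\qquad \big|\|T_bF\|_2^2-1\big|\le M/b.$$
Then, for $b\ge b_0(M)$ and each $\Pi$,
$$\mathbb P\Big(|\mathbb E_w\Pi(T_bF)-\mathbb E\Pi(V)|>C_Mb^{-1+\beta/8}\Big)\le C_Mb^{-16}.$$

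Lemmas 1–4 are proved in Appendices A–D.

## 3. Main Results

We first define the property that is passed from layer to layer. Let $Y,\tilde Y$ be centered local fields of $G$, of variance one and radius $2d_0$, at a length $\ell\ge w$. Suppose $\tau=\|\tilde Y-Y\|_2>0$, and put
$$D=(\tilde Y-Y)/\tau,\qquad J=(|\tilde Y|-|Y|)/\tau.$$
With $(F_1,F_2)=(|Y|,J)$, let $\Sigma_{ii'}=\int_{|z|\le z_0}\operatorname{Cov}(F_i(0),F_{i'}(z))\,dz$.

The pair is *regular* for the ratio $b$, with constants $K_0$ and $K$, if the following conditions hold.

- **(R1)** $\|Y\|_p,\ \|\tilde Y\|_p,\ \|D\|_p\le K$.
- **(R2)** For each $\Pi$, both $\operatorname{osc}\Pi(Y)$ and $\operatorname{osc}\Pi(\tilde Y)$ are at most $b^{-1+\beta/4}$, and $\operatorname{osc}(\Pi(\tilde Y)-\Pi(Y))\le\tau b^{-1/2+\beta/4}$.
- **(R3)** $\Sigma\ge K_0^{-1}I$.

The size of the initial error involves the constants
$$m_\beta=\frac1{\kappa^2}\int\rho_\beta\Upsilon'(\rho),\qquad \alpha_1=\frac{2C_{A,2}}{\sqrt\pi\,C_{A,1}},\qquad \alpha_2^2=\frac{\varsigma^2}{C_{A,1}^2\sigma^2}\int\rho\,\Upsilon'(\rho_\beta).$$
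For $\beta>\frac12$ we put $\varsigma^2=\sum_{\nu\ge2}C_{A,\nu}^2\int R_G^\nu\in(0,\infty)$, where $R_G$ is the covariance of $G$. For $\beta\le\frac12$ we put $\varsigma=0$. The two displayed integrals are positive: expand the arcsine and apply Plancherel's theorem. Define
$$\varepsilon=\frac{m_\beta\alpha_1^2\sigma^2\,2^{(1-\beta)j_2-j_1}+m\,\alpha_2^2\,2^{-(1-\beta)j_1}}{2\kappa_\beta^2},\qquad n_*=\frac{\min\{(1-\beta)j_1,\ j_1-(1-\beta)j_2\}}{\log_2m}.$$
For $\beta\le\frac12$ the minimum is attained by its second entry. Thus, for every $\beta$, we have $\varepsilon\asymp m^{-n_*}$ and $n_*\asymp j_1$.

**Proposition 1.** Under Assumptions 1–4, there are $\eta>0$, $K_0$ and $K$ such that the following holds for large $j_1$, with $w=2^{(1+\eta)j_1}\le2^{j_2}$. The pair $(Y_2,\tilde Y_2)$ is regular for $b=2^r$, we have $\tau_2^2\asymp\varepsilon$, and
$$\Sigma=\kappa^2\operatorname{diag}(1,\,2\varepsilon/\tau_2^2)+O(2^{-cj_1}).\tag{9}$$
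Moreover, both $\sigma_2$ and $\tilde\sigma_2$ are asymptotic to $|C_{A,1}|\sigma\kappa_\beta2^{((1-\beta)j_1-j_2)/2}$.

For a regular pair, put $a=\|T_b|Y|\|_2$ and $\tilde a=\|T_b|\tilde Y|\|_2$. The *next pair* is $(Y_+,\tilde Y_+)=(T_b|Y|/a,\ T_b|\tilde Y|/\tilde a)$. Its correlation is $\gamma_+$, and its other quantities also carry the subscript $+$.

**Proposition 2.** Suppose Assumptions 2 and 3 hold. Take $K_0$ large enough, then $K$ large enough, and then $b\ge b_0(K_0,K)$. The following statements hold uniformly over $w$, $\ell$ and all regular pairs.

(i) The covariance matrix $g$ of $(T_b|Y|(0),T_bJ(0))$ equals $\Sigma+O(b^{-\beta/2})$.

(ii) If $\gamma_+\ge-\frac12$, the next pair is regular with the same constants. With $\Phi=\Phi(\gamma_+)$,
$$\Sigma_+=\kappa^2\begin{pmatrix}1&-(1-\Phi)/\tau_+\\-(1-\Phi)/\tau_+&2(1-\Phi)/\tau_+^2\end{pmatrix}+O(b^{-c}).\tag{10}$$
At any fixed finite set of points, $(Y_+,\tilde Y_+)$ can be coupled with $(V,V_{\gamma_+})$ with $L^2$ error $O(b^{-c})$.

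We now iterate Proposition 2. Since $|\tilde Y|=|Y|+\tau J$,
$$a^2=g_{11},\qquad \tilde a^2=g_{11}+2\tau g_{12}+\tau^2g_{22},\qquad \gamma_+=\frac{g_{11}+\tau g_{12}}{a\tilde a},\qquad 1-\gamma_+^2=\frac{\tau^2\det g}{a^2\tilde a^2}.\tag{11}$$
In particular $|a-\tilde a|\le C\tau$. Substituting (9) gives $\gamma_3=1+O(b^{-c})$ and $1-\gamma_3^2=2\varepsilon(1+O(b^{-c}))$.

Suppose that the pair at layer $n\ge3$ is regular and has the matrix (10). The main term of (10) has determinant $\kappa^4(1-\Phi^2)/\tau_n^2$, which is bounded below by (R3). So (11) gives
$$\gamma_{n+1}=\Phi(\gamma_n)+O(b^{-c}),\qquad 1-\gamma_{n+1}^2=(1-\Phi(\gamma_n)^2)(1+O(b^{-c})).$$
Because $\Phi\ge0$, we have $\gamma_{n+1}\ge-\frac12$, and the induction continues. Dividing by $1+\gamma_{n+1}$ proves the following theorem.

**Theorem 1.** Under Assumptions 1–4, there is $r_0$ such that, for $r\ge r_0$ and large $j_1$, uniformly in $n\ge3$,
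$$1-\gamma_3=\varepsilon\,(1+O(2^{-cr})),\qquad 1-\gamma_{n+1}=(1-\Phi(\gamma_n))(1+O(2^{-cr})).\tag{12}$$
Both $\sigma_n/\sigma_{n-1}$ and $\tilde\sigma_n/\tilde\sigma_{n-1}$ equal $\kappa2^{-r/2}(1+O(2^{-cr}))$, and their quotient is $1+O(\tau_{n-1})$. At any fixed finite set of points, $(Y_n,\tilde Y_n)$ can be coupled with $(V,V_{\gamma_n})$ with $L^2$ error $O(2^{-cr})$.

This recursion gives the main result. The symbol $\Rightarrow$ denotes convergence of finite-dimensional distributions as $j_1\to\infty$.

**Theorem 2.** Suppose Assumptions 1–4 hold and $r\to\infty$. Let $n=n(j_1)\ge2$.

(a) If $\limsup n/n_*<1$, then
$$\frac{\mathbb E|U_nX(0)-U_n(C_{A,1}G)(0)|^2}{\mathbb E|U_n(C_{A,1}G)(0)|^2}\longrightarrow0.$$

(b) If $\liminf n/n_*>1$, then the normalized outputs are asymptotically independent:
$$\Big(\frac{U_n(C_{A,1}G)}{\sigma_n},\frac{U_nX}{\tilde\sigma_n}\Big)(2^{j_n}\cdot)\Rightarrow(|V|,|V'|).$$

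(c) Suppose that $r/\log j_1\to\infty$, $3\le n=O(j_1)$ and $m^{n-3}\varepsilon\to y\in[0,\infty]$. Then, with $\gamma=\mathbb Ee^{-yW}$,
$$\kappa^{2-n}\,2^{(j_n-(1-\beta)j_1)/2}\big(U_n(C_{A,1}G),\,U_nX\big)(2^{j_n}\cdot)\Rightarrow|C_{A,1}|\sigma\kappa_\beta\,(|V|,|V_\gamma|).$$

*Proof.* Put $x_i=1-\gamma_i$ and $\Psi(x)=1-\Phi(1-x)$. Let $e=C2^{-cr}\to0$ bound the relative errors in (12). The function $\Psi$ is concave, increasing on $[0,1]$, and satisfies $\Psi(0)=0$ and $\Psi'(0)=m$.

(a) We have $x_i\le C\varepsilon(m(1+e))^i$. Hence $\sum_{2\le i\le n}\tau_i\to0$. Proposition 1 and Theorem 1 then give $\tilde\sigma_n/\sigma_n\to1$. The claim follows because $\||\tilde Y_n|-|Y_n|\|_2\le\tau_n$.

(b) Fix $x_*\in(0,\frac12)$. While $x_i\le x_*$, concavity gives $x_{i+1}\ge(1-e)x_i\Psi(x_*)/x_*$. If $x_*$ is small enough, the first index $i_*$ with $x_{i_*}>x_*$ therefore satisfies $n-i_*\to\infty$. We have $|\gamma_{i_*}|\le1-x_*$, and (12) gives $|\gamma_{i+1}|\le\gamma_i^2+e$. By induction, $|\gamma_{i+1}|\le(1-x_*)|\gamma_i|+e$ for $i\ge i_*$. Thus $\gamma_n\to0$, and the coupling in Theorem 1 gives the claim.

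(c) Since $x_i\le1+e$, the numbers $\bar x_i=\min(x_i,1)$ satisfy $\bar x_{i+1}=\Psi(\bar x_i)(1+O(e))$. By monotonicity and concavity, $\Psi$ does not increase the distance $|\log x-\log x'|$ on $(0,1]$. Hence
$$x_n=\Psi^{\circ(n-3)}(\varepsilon)\exp(O(ne)),$$
and $ne\to0$. By dominated convergence,
$$1-\Psi^{\circ(n-3)}(\varepsilon)=\mathbb E(1-\varepsilon)^{\mathcal Z_{n-3}}\to\mathbb Ee^{-yW}.$$
The normalization follows by multiplying the ratios in Theorem 1. ∎

**Remark.** Part (c) with $y=\infty$ shows that $X$ and $C_{A,1}G$ keep the same limit law, with the same normalization, after the reduction has failed. For a fixed $r\ge r_0$, Theorem 1 still applies, but it determines the growth factor and the final correlation only up to $O(2^{-cr})$. Assumptions 1–3 impose restrictions that [5] does not. Small gaps $r$, the case $C_{A,2}=0$ and pooled coefficients are not treated here.

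## 4. Proofs of Proposition 1 and Proposition 2

### 4.1. Proof of Proposition 1

Put
$$L=2^{j_1},\quad B=2^{j_2-j_1},\quad h=L^\eta,\quad \delta=L^{-\min(\beta,1-\beta)/2},\quad \mu=(B^{1-\beta}L^{-\beta})^{1/2}.$$
Thus $w=hL$. By (1), each of $1/B$, $\delta$ and $\mu$ is at most $L^{-c}$. Also $\varepsilon\asymp(\delta+\mu)^2$ and $L^{-\beta/2}\le\delta$. We impose finitely many smallness conditions on $\eta$ below.

We use two pieces of notation.

- $\xi\prec t$ means that $\|\xi\|_q\le C_{q,\epsilon}L^\epsilon t$ for all $q$ and all $\epsilon>0$.
- $\xi\ll t$ means that for every $q$ there is $c>0$ with $\|\xi\|_q\le CL^{-c}t$.

By interpolation, $\xi\prec t$ and $\|\xi\|_1\le CL^{-c}t$ together imply $\xi\ll t$.

**Step 1: the first layer.** Let $A_2$ be a function such that $A_2(G)$ is centered, has all moments and has no first Hermite component. The bound (21) in Appendix A and (3) give $\|\mathbb E_sA_2(G)\|_q\le Cs^{-\beta}$ for $s\ge1$. By (4), $\sigma_1=|C_{A,1}|\sigma L^{-\beta/2}(1+O(L^{-c}))$. Hence (5) and (6), with $\ell=s=1$, yield
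$$A_2(G)\star\psi_{j_1}/\sigma_1\prec\delta.\tag{13}$$

Take $A_2(z)=A(z)-C_{A,0}-C_{A,1}z$. Then $X\star\psi_{j_1}(Lx)/\sigma_1=Y_1(x)+R(x)$ with $R\prec\delta$. Define
$$\Delta=|Y_1+R|-|Y_1|.$$

**Step 2: dependence on large scales.** We claim that, uniformly in $s\ge L$,
$$\mathbb E_s|Y_1(0)|-\sqrt{2/\pi}\prec L/s,\qquad \mathbb E_s\Delta(0)-\mathbb E\Delta-\alpha_1G^s(0)\prec\delta\,(L/s+s^{-\beta/2}).\tag{14}$$
By (3) and $\int\psi=0$, the contribution of $G^s$ to $Y_1(0)$ is $\prec L/s$. This proves the first bound.

For the second we use Pisier's rotation argument [15]. Let $G^*$ be an independent copy of $G^s$, and replace $G^s$ by $G^s\cos\vartheta+G^*\sin\vartheta$ for $0\le\vartheta\le\pi/2$. For each $\vartheta$, this process and its $\vartheta$-derivative have the joint law of $(G^s,G^*)$. By Jensen's inequality and integration in $\vartheta$, the $L^q$ norm to be estimated is at most
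$$\tfrac\pi2\big\|\mathbb E[\dot\Delta\mid G^s,G^*]-\alpha_1G^*(0)\big\|_q.$$
Here a dot denotes the derivative in the direction $G^*$, and all fields are evaluated at $0$. Explicitly,
$$\dot\Delta=\operatorname{sign}(Y_1+R)\,\dot R+\big(\operatorname{sign}(Y_1+R)-\operatorname{sign}Y_1\big)\dot Y_1,\tag{15}$$
$$\dot R=\big((A'(G)-C_{A,1})G^*\big)\star\psi_{j_1}(0)/\sigma_1.$$
The variable $\dot Y_1\prec L/s$ depends only on $G^*$.

Split $G^*=G^*(0)+(G^*-G^*(0))$ in $\dot R$. For the first part, apply (13) to $A'(z)-C_{A,1}-\sqrt2C_{A,2}z$. For the second, condition on $G^*$ and apply (7), noting that by (3)
$$\sup_{|t|\le d_0L}|G^*(t)-G^*(0)|\prec Ls^{-1-\beta/2}\le\delta L/s.$$
This gives
$$\dot R-\sqrt2\,(C_{A,2}/C_{A,1})\,G^*(0)\,Y_1\prec\delta\,(L/s+s^{-\beta/2}).$$
Also $\big|\operatorname{sign}(Y_1+R)Y_1-|Y_1|\big|\le2|R|$. By the first bound of (14), the first term of (15) thus has conditional mean $\alpha_1G^*(0)$, up to the allowed error.

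The second term of (15) vanishes unless $|Y_1|\le|R|$. Given $\mathcal G_s$, the variable $Y_1(0)$ is Gaussian, with variance bounded below uniformly in $s\ge L$. Hence, for every $\epsilon>0$,
$$\mathbb P_s(|Y_1|\le|R|)\le CL^\epsilon\delta+\mathbb P_s(|R|>L^\epsilon\delta).$$
The last term is smaller than every power of $1/L$ in every $L^q$. So the left side is $\prec\delta$, and (14) follows.

Inserting (14) into (5) and (6), first with $s=L$ and then with $s=w$, gives
$$T_B|Y_1|\prec1,\qquad T_B\Delta\prec\delta+\mu,\qquad T_B\mathbb E_w|Y_1|\prec h^{-1/2},\qquad T_B\mathbb E_w\Delta-\alpha_1\Xi\prec\delta h^{-1/2}+\delta\mu.\tag{16}$$
Here $\Xi(x)=B^{1/2}G^w\star\psi_{j_2}(2^{j_2}x)$ is Gaussian and $\mathcal G_w$-measurable. By (4), its covariance is $\sigma^2\mu^2(\rho_\beta+O(L^{-c}))$.

**Step 3: covariances of $\Delta$ when $\beta>\frac12$.** In this case
$$R/\delta=(1+O(L^{-c}))\,T_LA_2(G)/(|C_{A,1}|\sigma).$$
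Let $u=L^{\beta/12}$. By (6), $\|T_L\mathbb E_uA_2(G)\|_q\le Cu^{1/2-\beta}$. By the Hermite expansion and Plancherel's theorem,
$$\int\mathbb E\operatorname{Cov}_u\big(A_2(G(0)),A_2(G(t))\big)dt=\sum_{\nu\ge2}C_{A,\nu}^2\int(R_G^\nu-R_{G^u}^\nu)=\varsigma^2+O(u^{1-2\beta}).$$

Apply Lemma 2 with $\ell=1$ and $b=L$, taking its range parameter equal to $u$. At any two points we obtain
$$R/\delta-\varsigma V/(|C_{A,1}|\sigma)\ll1,$$
with $V$ independent of $\mathcal G_u$. By (4), $Y_1-\mathbb E_uY_1\ll1$. Lemma 3 now gives, uniformly in $z$,
$$\delta^{-2}\operatorname{Cov}(\Delta(0),\Delta(z))=\frac{\varsigma^2\rho(z)\Upsilon'(\rho_\beta(z))}{C_{A,1}^2\sigma^2}+O(L^{-c}),\qquad \delta^{-1}\operatorname{Cov}(|Y_1(0)|,\Delta(z))=O(L^{-c}).\tag{17}$$
This exponent $c$ does not depend on $\eta$.

**Step 4: the second layer.** For $\beta>\frac12$, apply Lemma 2 to $|Y_1|$ and $\Delta/\delta$, with $\ell=L$, $b=B$ and $u=w$. If $\eta\le\beta-\frac12$, then (14) shows that the conditional means of both fields differ from constants by $\prec1/h$. In the definition of $S$ we may therefore use unconditional covariances, integrated over $|z|\le Ch$, at a cost $\prec1/h$. For small $\eta$, (4), (17) and the decay of $\rho_\beta$ give
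$$S=\operatorname{diag}(\kappa_\beta^2,\alpha_2^2)+O(L^{-c}).$$

For $\beta\le\frac12$, apply the same argument to $|Y_1|$ alone. In this case (5) gives $T_B(\Delta-\mathbb E_w\Delta)\prec h^{1/2}\delta$, which is $\ll\mu$ for small $\eta$.

In both cases, (16) and interpolation give, at any finite set of points,
$$T_B|Y_1|-\kappa_\beta V\ll1,\qquad T_B\Delta-\alpha_1\Xi-\alpha_2\delta V'\ll\delta+\mu,\tag{18}$$
where $V$, $V'$ and $\mathcal G_w$ are independent.

This proves the assertion about $\sigma_2$ and $\tilde\sigma_2$. It also shows that the $L^2$ norms of $T_B|Y_1|$ and $T_B|Y_1|+T_B\Delta$ differ by $\ll\delta+\mu$, since the two leading terms in (18) are orthogonal. Therefore
$$\tau_2^2=\kappa_\beta^{-2}(\alpha_1^2\sigma^2\mu^2+\alpha_2^2\delta^2)(1+O(L^{-c}))\asymp\varepsilon.$$
With $D_2=(\tilde Y_2-Y_2)/\tau_2$, we also get
$$Y_2-V\ll1,\qquad D_2-D^*\ll1,\qquad\text{where } D^*=\frac{\alpha_1\Xi+\alpha_2\delta V'}{\kappa_\beta\tau_2}.$$

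**Step 5: regularity.** The last display gives (R1). It also gives $\operatorname{osc}\Pi(Y_2),\operatorname{osc}\Pi(\tilde Y_2)\le CL^{-c}$, because $V$ is independent of $\mathcal G_w$.

By Lemma 3, $J-\operatorname{sign}(V)D^*\ll1$. The quotient $(\Pi(\tilde Y_2)-\Pi(Y_2))/\tau_2$ equals either $J(0)$ or $J(0)|\tilde Y_2(z)|+|Y_2(0)|J(z)$. Up to an error $\ll1$, it is thus a function of $(V,D^*)$ that is odd in $V$. Since $V$ is independent of $(D^*,\mathcal G_w)$, the conditional mean of the quotient is $\ll1$. As $b=L^{o(1)}$, this proves (R2).

Finally, $|V|$ and $\operatorname{sign}(V)D^*$ are uncorrelated. The integrated covariance of the first is $\kappa^2$. That of the second is
$$\frac{\kappa^2(m_\beta\alpha_1^2\sigma^2\mu^2+m\alpha_2^2\delta^2)}{\kappa_\beta^2\tau_2^2}+O(L^{-c}).$$
This is (9), and (R3) follows. ∎

### 4.2. Proof of Proposition 2

In this proof, $C_0$ denotes constants that depend on $K_0$ but not on $K$. Other constants may depend on both.

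**Step 1: proof of (i).** Let $F$ be $|Y|$ or $J$. By (R2), $\operatorname{osc}F(0)\le b^{-1/2+\beta/4}$. Applying (7) to $\mathbb E_wF$, a local field of $G^w$, gives
$$\|T_b\mathbb E_wF\|_p\le Cb^{-\beta/4}.\tag{19}$$
By Lemma 2 with $h=1$, the conditionally centered parts have covariance matrix $S+O(1/b)$. By (R2), $S=\Sigma+O(b^{-1+\beta/2})$. The conditional means are orthogonal to the centered parts, so (i) follows.

**Step 2: condition (R1).** Since $\|J\|_2\le1$, part (i) and (R3) give $C_0^{-1}I\le g\le C_0I$ for large $b$. By (11), $a,\tilde a\in[C_0^{-1},C_0]$ and $|a-\tilde a|\le C_0\tau$. Put
$$F=(|Y|-\mathbb E|Y|)/a,\qquad \tilde F=(|\tilde Y|-\mathbb E|\tilde Y|)/\tilde a.$$
Then
$$\tilde F-F=(\tilde a^{-1}-a^{-1})(|Y|-\mathbb E|Y|)+(\tau/\tilde a)(J-\mathbb EJ).$$
The bounds on $g$ give $C_0^{-1}\tau\le\tau_+\le C_0\tau$.

Let $Q=(\tilde F-F)/\tau_+$. Each of $F$, $\tilde F$ and $Q$ is a linear combination of the centered versions of $|Y|$ and $J$, with coefficients at most $C_0$. Their images under $T_b$ are $Y_+$, $\tilde Y_+$ and $D_+$. By (8) and (19), these images have $L^p$ norms at most $C_0+Cb^{-\beta/4}$. So (R1) holds for the next pair if $K\ge C_0+1$ and $b$ is large. The next pair has radius at most $d_0+2d_0/b\le2d_0$, at length $b\ell$.

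**Step 3: condition (R2).** The variables $F(0)$ and $F(0)F(z)$ are linear combinations of $1$, $|Y(0)|$, $|Y(z)|$ and $|Y(0)Y(z)|$. The coefficients are bounded, and they differ by $O(\tau)$ from the corresponding ones for $\tilde F$. By (R2), Lemma 4 therefore applies to $F$ and $\tilde F$, and
$$\operatorname{osc}Q(0)+\tau_+^{-1}\operatorname{osc}\big(\tilde F(0)\tilde F(z)-F(0)F(z)\big)\le Cb^{-1/2+\beta/4}.\tag{20}$$

If $\mathbb P(E)\le Cb^{-16}$, Hölder's inequality gives $\|1_E\xi\|_8\le Cb^{-1}\|\xi\|_{16}$. Using this on the exceptional event of Lemma 4, we get
$$\operatorname{osc}\Pi(Y_+)+\operatorname{osc}\Pi(\tilde Y_+)\le Cb^{-1+\beta/8}.$$
For large $b$, this proves the first two bounds in (R2). It also proves the third when $\tau_+\ge t_0:=b^{-1/2}$.

Now suppose $\tau_+<t_0$. We enlarge the perturbation and put $F_t=F+tQ$ for $t=\pm t_0$. Then $\|T_bF_t\|_2^2=1+t^2-t\tau_+=1+O(1/b)$, and
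$$F_t(0)F_t(z)=F(0)F(z)+\frac t{\tau_+}\big(\tilde F(0)\tilde F(z)-F(0)F(z)\big)+(t^2-t\tau_+)Q(0)Q(z).$$
By (20), Lemma 4 applies to $F_{\pm t_0}$ as well. Let $\varphi(t)=\mathbb E_w\Pi(Y_++tD_+)$. Outside an event $E$ of probability $O(b^{-16})$,
$$|\varphi(\pm t_0)-\varphi(0)|\le Cb^{-1+\beta/8}.$$

Put $\omega=0$ if $\Pi$ has one factor, and $\omega=\mathbb E_w|D_+(0)D_+(z)|$ if it has two. Then $\varphi(t)+\omega t^2$ is convex. Indeed, if $P$ is a quadratic with leading coefficient $d$, then $|P(t)|+|d|t^2$ is the maximum of two convex functions.

The slope of this convex function on $[0,\tau_+]$ lies between its slopes on $[-t_0,0]$ and $[0,t_0]$. Hence, outside $E$,
$$|\varphi(\tau_+)-\varphi(0)|\le\tau_+\big(Cb^{-1/2+\beta/8}+2b^{-1/2}\omega\big).$$
By Step 2, $\|\omega\|_8\le C$ and $\|\varphi(\tau_+)-\varphi(0)\|_{16}\le C\tau_+$. Applying Hölder's inequality on $E$, we conclude that
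$$\|\varphi(\tau_+)-\varphi(0)\|_8\le C\tau_+b^{-1/2+\beta/8}.$$
For large $b$ this proves the third bound in (R2), however small $\tau_+$ is.

**Step 4: the coupling and condition (R3).** Apply Lemma 2 to $F$ and $Q$, and use (19). By Step 1, their matrix $S$ differs by $O(b^{-\beta/2})$ from the covariance matrix of $(Y_+(0),D_+(0))$. That matrix has unit diagonal and off-diagonal entries $-\tau_+/2$.

Interpolating with (R1), we can thus couple $(Y_+,D_+)$ with $(V,(V_{\gamma_+}-V)/\tau_+)$ at any finite set of points, with $L^4$ error $O(b^{-c})$. This proves the last assertion of (ii).

Since $\tau_+^2\le3$, the variances in Lemma 3 are $1-v(1-v)\tau_+^2\ge\frac14$. So $J_+$ is within $O(b^{-c})$ of $(|V_{\gamma_+}|-|V|)/\tau_+$ in $L^2$. Integrating the covariances gives (10).

Finally,
$$\tau_+^2/4\le1-\gamma_+^2\le1-\Phi(\gamma_+)\le m\tau_+^2/2.$$
The main term of (10) therefore has determinant at least $\kappa^4/4$ and trace at most $\kappa^2(1+m)$. Thus (R3) holds when $K_0\ge8(1+m)/\kappa^2$ and $b$ is large. ∎

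## Appendix A. Proof of Lemma 1

We use two standard inequalities. Rosenthal's inequality [16] states that, for independent centered variables and $q\ge2$,
$$\mathbb E\Big|\sum Z_i\Big|^q\le C_q\Big(\Big(\sum\mathbb EZ_i^2\Big)^{q/2}+\sum\mathbb E|Z_i|^q\Big).$$
It extends to 1-dependent sequences by separating even and odd indices.

The second follows from Nelson's hypercontractivity theorem [17, Chapters 4–5]. Let $\mathcal H_1,\mathcal H_2$ be subspaces of a Gaussian space. Suppose that the projection from $\mathcal H_1$ to $\mathcal H_2$ has norm $\varrho\le(q-1)^{-1/2}$. If $\xi$ is $\sigma(\mathcal H_1)$-measurable and has no chaos components of order below $\nu\ge0$, then
$$\|\mathbb E[\xi\mid\mathcal H_2]\|_q\le(\varrho\sqrt{q-1})^\nu\|\xi\|_2.\tag{21}$$

*Projection norm.* Let $u\le\ell\le s$. A linear combination of the values $G^u(t)$, $|t|\le C\ell$, has variance $\int|\zeta|^2|\lambda|^{\beta-1}\Theta(u|\lambda|)\,d\lambda$. Here $\zeta$ is the Fourier transform of an $L^2$ function supported in $[-C\ell,C\ell]$. This variance is at least
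$$I=\int|\zeta|^2|\lambda|^{\beta-1}\Theta(\ell|\lambda|)\,d\lambda.$$
Conditioning on $\mathcal G_s$ replaces $u$ by $s$. For $|\lambda|\ge1/\ell$, we have $\Theta(s|\lambda|)\le C(\ell/s)^3\Theta(\ell|\lambda|)$.

For $|\lambda|\le1/\ell$, use the identity $\zeta=\zeta\star\ell\chi(\ell\,\cdot)$, valid for a fixed Schwartz function $\chi$. By the Cauchy–Schwarz inequality,
$$|\zeta(\lambda)|^2\le C\ell\int|\zeta(\lambda')|^2(1+\ell|\lambda'|)^{-4}d\lambda'\le C\ell^\beta I.$$
Since $\int|\lambda|^{\beta-1}\Theta(s|\lambda|)\,d\lambda=Cs^{-\beta}$, we obtain
$$\varrho\le C(\ell/s)^{\beta/2}.\tag{22}$$
In particular, $\mathbb E_sF\to\mathbb EF$ as $s\to\infty$ for every square-integrable local field.

*Proof of (5) and (6).* For $s/\ell>b$, (5) is the triangle inequality. Otherwise, split the integral into $O(b\ell/s)$ blocks of length $Cs/\ell$. Given $\mathcal G_s$, they are centered and 1-dependent. Each has $L^q$ norm at most $Cb^{-1/2}(s/\ell)\|F-\mathbb EF\|_q$. The conditional Rosenthal inequality gives (5). Applying (5) to the terms $\mathbb E_{s'}F-\mathbb E_{2s'}F$ and summing gives (6).

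*Proof of (7).* Assume $\mathbb EF=0$, and take $s=C_q\ell$ with $C_q$ large. By (6), (21) and (22),
$$\|T_b(\mathbb E_sF;\phi)\|_q\le Cb^{(1-\beta)/2}\|F\|_2.$$
For $q\le4$, (5) completes the proof. For $q>4$, Rosenthal's inequality bounds the remaining part by
$$C\big(\|\mathbb E_sF^2\|_{q/2}^{1/2}+b^{1/q-1/2}\|F\|_q\big).$$
By (21) with $\nu=0$, $\|\mathbb E_sF^2\|_{q/2}\le\|F\|_4^2$.

*Proof of (8).* Apply Rosenthal's inequality given $\mathcal G_w$. The conditional variances of the blocks sum to at most $Cb^{-1}\int\mathbb E_wF(y)^2dy$, taken over an interval of length $Cb$. By (7), this has $L^{q/2}$ norm at most $C(\|F\|_2^2+b^{-\beta/2}\|F\|_q^2)$. The other Rosenthal term contributes at most $Cb^{1/q-1/2}\|F\|_q\le Cb^{-\beta/4}\|F\|_q$. ∎

## Appendix B. Proof of Lemma 2

The conditional covariance matrix of $Z$ is
$$\Gamma_{ii'}=\int_{|z|\le Ch}\frac1b\int\operatorname{Cov}_u(F_i(y),F_{i'}(y+z))\,\phi_i\Big(\frac yb\Big)\phi_{i'}\Big(\frac{y+z}b\Big)\,dy\,dz.\tag{23}$$
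Taking expectations and using the Lipschitz bound gives the covariance formula. For each $z$, the conditional covariance in (23) is a local field of $G^u$ at length $h\ell$, after rescaling $y$. So (7) gives
$$\|\Gamma-\mathbb E\Gamma\|_2\le CM^2h\,(h/b)^{\beta/2}.$$

Given $\mathcal G_u$, write $Z=\sum Z^{(l)}$ as a sum of $O(b/h)$ centered 1-dependent blocks. Put $\Lambda_3=\sum\mathbb E_u|Z^{(l)}|^3$, so that $\mathbb E\Lambda_3\le CM^3h^2b^{-1/2}$. Let $N_\Gamma$ be conditionally centered Gaussian with covariance $\Gamma$, and conditionally independent of $Z$. For smooth $f$,
$$\frac d{dt}\mathbb E_uf(\sqrt tZ+\sqrt{1-t}N_\Gamma)=\frac1{2\sqrt t}\sum_l\mathbb E_u[Z^{(l)}\cdot\nabla f]-\frac12\mathbb E_u\langle\Gamma,\nabla^2f\rangle.$$

In the $l$-th term, expand $\nabla f$ about the point with blocks $l-1,l,l+1$ removed. Then remove blocks $l\pm2$ from the argument of the Hessian. By independence, the constant terms vanish and the linear terms cancel the last term. All errors together are at most $C\|\nabla^3f\|_\infty\Lambda_3$.

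Mollifying Lipschitz test functions at scale $\Lambda_3^{1/3}$ shows that the conditional Wasserstein distance between $Z$ and $N_\Gamma$ is at most $C\Lambda_3^{1/3}$. Changing $\Gamma$ to the stated deterministic covariance costs at most $CMh\,b^{-\beta/4}$ in mean. Choose optimal conditional couplings measurably. The resulting $N$ has a deterministic conditional law, so it is independent of $\mathcal G_u$. ∎

## Appendix C. Proof of Lemma 3

We have $J_\tau(y,d)=d\int_0^1\operatorname{sign}(y+v\tau d)\,dv$. If $\xi$ has a bounded density and $\|\xi-\xi'\|_1\le Ce$, then
$$\mathbb P(\operatorname{sign}\xi\ne\operatorname{sign}\xi')\le\mathbb P(|\xi|\le\sqrt e)+\mathbb P(|\xi-\xi'|\ge\sqrt e)\le C\sqrt e.$$
Apply this to $N+v\tau N'$ and $Y+v\tau D$, and then to $N$ and $N+v\tau N'$. Hölder's inequality gives both bounds. ∎

## Appendix D. Proof of Lemma 4

Put $\Lambda=b^{\beta/80}$, so that $\Lambda^p\ge b^{40}$. Define
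$$\phi_1(y)=\psi(-y),\qquad \phi_2(y)=\frac{\psi(z-y)-\psi(-y)}z,$$
with $\phi_2(y)=\psi'(-y)$ when $z=0$. These weights are uniformly Lipschitz. Their Fourier transforms show that they are linearly independent for each $z$. By continuity, their Gram matrix $\Gamma^0$ satisfies $cI\le\Gamma^0\le CI$ for $|z|\le z_0$.

Let $Z=(T_b(F;\phi_1),T_b(F;\phi_2))$. Then $T_bF(0)=v_1\cdot Z$ and $T_bF(z)=v_2\cdot Z$, where $v_1=(1,0)$ and $v_2=(1,z)$. If $N$ is centered Gaussian with covariance $\Gamma^0$, then $(v_1\cdot N,v_2\cdot N)$ has the law of $(V(0),V(z))$.

*Conditional mean and covariance.* By (7) and the hypothesis,
$$\|\mathbb E_wZ\|_p\le Cb^{-1/2+1/p}.$$
For $|z'|\le z_0$, the variable $\operatorname{Cov}_w(F(0),F(z'))$ is within $Cb^{-1+\beta/4}$ of its mean in $L^4$, and it is bounded in $L^{p/2}$. By (23) and (7), the conditional covariance $\Gamma$ of $Z$ satisfies $\|\Gamma-\mathbb E\Gamma\|_{p/2}\le Cb^{-1+2/p}$.

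Lemma 2 gives $\mathbb E\Gamma=S\Gamma^0+O(1/b)$ for a scalar $S$. Since $\|T_bF\|_2^2=\mathbb E\Gamma_{11}+\|\mathbb E_wZ_1\|_2^2$, we have $S=1+O(b^{-1+2/p})$.

Write $Z-\mathbb E_wZ=\sum Z^{(l)}$ with $O(b)$ conditionally 1-dependent blocks, each of $L^p$ norm $O(b^{-1/2})$. By Markov's inequality, outside a $\mathcal G_w$-measurable event of probability $O(b^{-16})$,
$$|\mathbb E_wZ|\le\Lambda b^{-1/2},\qquad |\Gamma-\Gamma^0|\le\Lambda/b,\qquad \sum_l\mathbb E_w|b^{1/2}Z^{(l)}|^p\le b^{18}.$$
From now on we work with a conditional law that has these properties.

*Truncation.* Replace each block by zero when its norm exceeds $\Lambda b^{-1/2}$. The mean square change in $Z$ is at most $Cb^{18}\Lambda^{2-p}\le Cb^{-2}$. So the mean, the covariance and the expectation of $\Pi$ change by $O(1/b)$. We keep the name $Z$ for the truncated vector. Rosenthal's inequality gives $\mathbb E_w|Z|^p\le C\Lambda^p$.

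*Characteristic function.* We use the following bound from [18, Chapter 9]. Suppose that $n'$ variables are bounded by $M'$ and have a dependency graph of degree at most $d$. Then the $\nu$-th cumulant of their sum is at most $2^{\nu-1}\nu^{\nu-2}n'(d+1)^{\nu-1}M'^\nu$ in absolute value. For $\nu\ge2$, the $\nu$-th cumulant of $\zeta\cdot Z$ is thus bounded by $\nu!\,b\,(C\Lambda|\zeta|b^{-1/2})^\nu$.

Put $\Omega=b^{1/2}\Lambda^{-3}$. For $|\zeta|\le C\Omega$ and large $b$ the cumulant series converges, and
$$\mathbb E_we^{i\zeta\cdot Z}=\exp\big(-\tfrac12\zeta^\top\Gamma^0\zeta+e_1+ie_2\big),$$
where $e_1$ and $e_2$ are real, with
$$|e_1|\le C\Lambda^4b^{-1}(|\zeta|^2+|\zeta|^4)\le\tfrac14\zeta^\top\Gamma^0\zeta,\qquad |e_2|\le C\Lambda^3b^{-1/2}(|\zeta|+|\zeta|^3).$$
The real part depends on $e_2$ only through $\cos e_2=1+O(e_2^2)$. Therefore, on this range,
$$|\mathbb E_we^{i\zeta\cdot Z}|\le e^{-c|\zeta|^2},\qquad \big|\operatorname{Re}\mathbb E_we^{i\zeta\cdot Z}-\mathbb Ee^{i\zeta\cdot N}\big|\le C\Lambda^6/b.\tag{24}$$

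Esseen's concentration inequality [16] states that
$$\sup_x\mathbb P(|\xi-x|\le1/\Omega)\le C\Omega^{-1}\int_{-\Omega}^\Omega|\mathbb Ee^{it\xi}|\,dt.$$
Combining it with (24) and summing over intervals of length $1/\Omega$ gives
$$\mathbb E_w(1+\Omega|v_i\cdot Z|)^{-2}\le C/\Omega,\qquad i=1,2.\tag{25}$$

*Smoothing the modulus.* Let $f(y)=|y|\chi(y/\Lambda^2)$, where $\chi$ is a smooth, even, compactly supported cutoff equal to one on $[-1,1]$. Then $\|f\|_\infty+\|\hat f\|_1\le C\Lambda^2$. By the $p$-th moment bound, replacing each modulus in $\Pi$ by $f$ costs at most $C\Lambda^{4-p}\le C/b$.

Let $f_\Omega=f\star\Omega\mathcal K(\Omega\,\cdot)$. Here $\mathcal K$ is a real, even Schwartz function of integral one whose Fourier transform is supported in $[-1,1]$. Since $f''$ is twice the Dirac mass at zero plus a bounded function,
$$|f_\Omega(y)-f(y)|\le C\Omega^{-1}(1+\Omega|y|)^{-2}+C\Omega^{-2}.$$
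By (25), replacing $f$ by $f_\Omega$ costs at most $C\Lambda^2\Omega^{-2}=C\Lambda^8/b$. Both replacements obey the same bounds for $N$.

Finally, $\hat f_\Omega$ is real, is supported in $[-\Omega,\Omega]$, and has $L^1$ norm at most $C\Lambda^2$. Fourier inversion therefore involves only the real part in (24), and it gives
$$\big|\mathbb E_w[f_\Omega(v_1\cdot Z)f_\Omega(v_2\cdot Z)]-\mathbb E[f_\Omega(v_1\cdot N)f_\Omega(v_2\cdot N)]\big|\le C\Lambda^{10}/b=Cb^{-1+\beta/8}.$$
The same argument applies when $\Pi$ has one factor. ∎
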